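# A Short Proof of the Gaussian Limit for an Adaptively Chosen Periodic Spline Basis Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Wahba studied the degrees of freedom of an adaptively chosen spline basis function through a stationary Gaussian limit process. A short proof of their limit theorem is given in their setting of periodic kernels, equally spaced design points and independent standard normal errors. The finite sample process and its limit are built from two random Fourier series whose low frequency terms are identical, so convergence follows from the triangle inequality, with no tightness argument. The same series give the covariance functions. The proof covers every nonzero periodic translation invariant kernel with nonnegative summable Fourier coefficients, and shows that the degrees of freedom themselves converge. For the linear and cubic spline kernels, the tail of the maximum is also derived from first principles. The original statements need corrections in the value of the process at zero, the notation for the lag, and the tail constant.

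*Key words and phrases:* Periodic splines, inflated degrees of freedom, weak convergence, random Fourier series, maximum of a Gaussian process.

## 1 Introduction

A basis function selected by looking at the data costs more than one degree of freedom. Procedures such as MARS (Friedman (1991)) and Hybrid Adaptive Splines (Luo and Wahba (1995, 1997)) must put a number on this cost in order to decide when to stop. For discussions of the cost see Owen (1991), Tibshirani (2015), and Wang, Zhao and Fan (2023).

Luo and Wahba (1995), referred to below as LW, considered a single periodic spline basis function fitted to Gaussian noise on an equally spaced design. Their main result, Proposition 2.3.1, is the weak convergence of the standardized fits, indexed by the knot, to a stationary Gaussian process. Their proof establishes convergence of the covariances, bounds the increments uniformly in the sample size, and invokes a weak convergence theorem of Berman (1992). The limiting covariances are then found by computer algebra. Their Proposition 2.3.2, on the tail of the maximum, is deduced from a theorem of Albin (1990). We know of no other proof of the convergence theorem in the literature. Our references are to the technical report, which we have not compared with the journal version.

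In this paper we prove the convergence theorem by one Fourier calculation. The discrete Fourier coefficients of $n$ independent standard normal errors are again $n$ independent standard normal variables. We may therefore take them to be $n$ of the coefficients of the limit process. What is left over is the tail of an absolutely convergent series.

The ingredients are classical. Random trigonometric series go back to Paley and Wiener (1934), the real basis we use is that of Hartley (1942), and the Fourier analysis of periodic splines is in Craven and Wahba (1979). The closest use of the same idea that we know is in Rohde (2004) and Reiß (2008), where the discrete Fourier isometry identifies regression noise with a projection of white noise in order to compare statistical experiments. Our contribution is to observe that this identification proves the whole of LW's theorem.

The setting is given in Section 2.1 and the proof in Section 2.2. Section 2.3, which is not needed for the main result, gives a self-contained proof of the tail formula for the two spline kernels. Each correction to LW is explained where it arises.

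## 2 The Limit Process for an Adaptively Chosen Basis Function

### 2.1 Periodic kernels and the model sum of squares

Let $x_j=j/n$, and let $e_1,\dots,e_n$ be i.i.d. $N(0,1)$. Consider a kernel

$$R(s,t)=\sum_{k\in\mathbb Z}a_k\cos 2\pi k(s-t),\qquad a_k=a_{-k}\ge 0,\qquad 0<\sum_k a_k<\infty. \tag{1}$$

The kernels of LW, for periodic linear and cubic splines on $[0,1]$, are

$$R_1(s,t)=B_2(|s-t|)/2,\qquad R_2(s,t)=-B_4(|s-t|)/24,$$

where $B_p$ is the $p$-th Bernoulli polynomial. We use the standard expansion (Abramowitz and Stegun (1964), 23.1.18)

$$\frac{(-1)^{m-1}}{(2m)!}B_{2m}(x)=\sum_{k\ne0}\frac{\cos 2\pi kx}{(2\pi k)^{2m}},\qquad 0\le x\le1,\quad m=1,2,\dots \tag{2}$$

Thus $R_m$ has the form (1), with $a_0=0$ and $a_k=(2\pi k)^{-2m}$ for $k\neq0$.

Regressing the errors on the basis function $R(\,\cdot\,,x_i)$ reduces the residual sum of squares by $V_i^2$, where

$$V_i=\frac{\sum_{j=1}^nR(x_j,x_i)e_j}{\big(\sum_{j=1}^nR(x_j,x_i)^2\big)^{1/2}},\qquad i=0,1,\dots,n. \tag{3}$$

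The denominator is positive because $R(x,x)=\sum_k a_k>0$. With the best knot, the model sum of squares is $\max_{1\le i\le n}V_i^2$. Its expectation is LW's degrees of freedom. Let $Z_n$ be the piecewise linear function on $[0,1]$ with $Z_n(x_i)=V_i$.

Formula (3) gives $V_0=V_n$, whereas LW set $V_0=0$. With their choice, convergence in $C[0,1]$ is impossible, since $Z_n(0)=0$ while the limit has variance one at zero. The two versions of $Z_n$ agree on $[1/n,1]$ and have the same maximum absolute value. Hence the results below also give, for their version, convergence in $C[\epsilon,1]$ for each $0<\epsilon<1$, and convergence of the model sum of squares.

### 2.2 Weak convergence

Write $\|f\|=\sup_{0\le t\le1}|f(t)|$, and for a random function write $\|f\|_*=(E\|f\|^2)^{1/2}$. Put

$$\psi_k(x)=\cos2\pi kx+\sin2\pi kx,\qquad k\in\mathbb Z.$$

Then $|\psi_k|\le\sqrt2$ and $\psi_k(s)\psi_l(t)=\cos2\pi(ks-lt)+\sin2\pi(ks+lt)$. The sine terms cancel in the following two sums. For any summable sequence with $b_k=b_{-k}$,

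$$\sum_k b_k\psi_k(s)\psi_k(t)=\sum_k b_k\cos2\pi k(s-t), \tag{4}$$

and for any integers $k,l$,

$$\frac1n\sum_{j=1}^n\psi_k(x_j)\psi_l(x_j)=\begin{cases}1,&k\equiv l\pmod n,\\0,&\text{otherwise.}\end{cases} \tag{5}$$

**Proposition 2.2.1** For any kernel (1), $Z_n\Rightarrow Z$ in $C[0,1]$, where $Z$ is a centered stationary Gaussian process with continuous paths and covariance $EZ(s)Z(t)=G(s-t)$,

$$G(\tau)=\frac{\sum_k a_k^2\cos2\pi k\tau}{\sum_k a_k^2}. \tag{6}$$

Moreover, the processes can be realized on one probability space so that $\|Z_n-Z\|_*\to0$. For $R_1$ and $R_2$, and $|\tau|\le1$, the covariance functions are respectively

$$G_1(\tau)=1-30\tau^2+60|\tau|^3-30\tau^4, \tag{7}$$

$$G_2(\tau)=1-20\tau^2+70\tau^4-140\tau^6+120|\tau|^7-30\tau^8. \tag{8}$$

**Proof:** Let $\xi_k$, $k\in\mathbb Z$, be i.i.d. $N(0,1)$, and define

$$X(t)=\sum_k a_k\,\xi_k\,\psi_k(t),\qquad c^2=\sum_k a_k^2,\qquad Z=X/c. \tag{9}$$

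Since $\sum_k a_k|\xi_k|$ has finite second moment, the series converges uniformly with probability one, and $\|X\|_*<\infty$. So $Z$ is a continuous centered Gaussian process, and by (4) its covariance is (6).

Let $K_n=\{k\in\mathbb Z:-n/2<k\le n/2\}$. By (5) the $n\times n$ matrix with entries $n^{-1/2}\psi_k(x_j)$, $k\in K_n$, is orthogonal. We may therefore realize the i.i.d. $N(0,1)$ errors as

$$e_j=n^{-1/2}\sum_{k\in K_n}\xi_k\psi_k(x_j),\qquad j=1,\dots,n.$$

Expanding $R$ by (4) and summing over $j$ by (5) gives

$$X_n(t):=n^{-1/2}\sum_{j=1}^nR(x_j,t)e_j=\sum_k a_k\,\xi_{k'}\,\psi_k(t), \tag{10}$$

where $k'$ is the element of $K_n$ congruent to $k$ modulo $n$. The terms of (9) and (10) with $k\in K_n$ are identical. Each remaining difference $\xi_{k'}-\xi_k$ has variance 2, so the triangle inequality yields

$$\|X_n-X\|_*\le 2\sum_{k\notin K_n}a_k\longrightarrow0. \tag{11}$$

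It remains to interpolate and normalize. By periodicity, $c_n^2=n^{-1}\sum_jR(x_j,x_i)^2$ does not depend on $i$. It is a Riemann sum, so $c_n^2\to\int_0^1R(x,0)^2dx=c^2$ by Parseval's identity. If $L_n$ denotes linear interpolation at $x_0,\dots,x_n$, then $c_nZ_n=L_nX_n$. Since $L_n$ does not increase the supremum norm,

$$\|c_nZ_n-X\|_*\le\|X_n-X\|_*+\|L_nX-X\|_*\longrightarrow0.$$

The last term tends to zero by dominated convergence, because $X$ is continuous and $\|L_nX-X\|\le2\|X\|$. Thus $\|Z_n-Z\|_*\to0$, which implies weak convergence.

Finally, for $R_m$ we have $a_k^2=(2\pi k)^{-4m}$ for $k\ne0$, so (2) and (6) give $G_m(\tau)=B_{4m}(|\tau|)/B_{4m}(0)$. Substituting

$$B_4(x)=x^4-2x^3+x^2-\tfrac1{30},\qquad B_8(x)=x^8-4x^7+\tfrac{14}3x^6-\tfrac73x^4+\tfrac23x^2-\tfrac1{30}$$

gives (7) and (8). ■

By Parseval's identity, $G(s-t)=c^{-2}\int_0^1R(x,s)R(x,t)\,dx$, which is the form in LW's equation (8). Their explicit polynomials are (7) and (8) with $t-s$ in place of $|\tau|$, and should be read with $s\le t$.

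Since $\max_iV_i^2=\|Z_n\|^2$, and $\|Z_n\|\to\|Z\|$ in mean square, we also have

$$\max_iV_i^2\Rightarrow\sup_{0\le t\le1}Z(t)^2,\qquad E\max_iV_i^2\longrightarrow E\sup_{0\le t\le1}Z(t)^2<\infty. \tag{12}$$

The first statement is the consequence drawn by LW. The second is the convergence of the degrees of freedom, which does not follow from weak convergence alone.

### 2.3 The tail of the maximum

We now restrict attention to $R_1$ and $R_2$. The asymptotic formula below belongs to the classical theory of Gaussian extremes (Pickands (1969)), and the upper bound is the one given by the formula of Rice (1945). We obtain the upper bound by a familiar rotation argument; compare Efron (1997). The lower bound is a discrete form of the first passage argument of Durbin (1985) and Rychlik (1987). No result from these papers is assumed.

**Proposition 2.3.1** Let $Z$ be the limit process for $R_1$ or $R_2$, and let $C=30$ or $C=20$ respectively. For $0<h\le1$ put $M_h=\sup_{0\le t\le h}|Z(t)|$. Then for all $u>0$,

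$$P(M_h>u)\le P(|Z(0)|>u)+\frac{h\sqrt{2C}}{\pi}\,e^{-u^2/2}, \tag{13}$$

and

$$\lim_{u\to\infty}e^{u^2/2}P(M_h>u)=\frac{h\sqrt{2C}}{\pi}. \tag{14}$$

**Proof:** By (7) and (8), $G(\tau)=1-C\tau^2+o(\tau^2)$ as $\tau\to0$. Also $|G(\tau)|<1$ for $0<\tau<1$. Indeed, by (6), $|G(\tau)|=1$ forces $\cos2\pi\tau=\cos4\pi\tau=\pm1$, so that $\tau$ is an integer. Below, $N$ is a positive integer and $\delta=h/N$.

*Upper bound.* Let $\theta=\arccos G(\delta)$. The pair $(Z(0),Z(\delta))$ is distributed as $(\rho\cos\alpha,\rho\cos(\alpha-\theta))$, where $\alpha$ is uniform on the circle, $\rho$ is independent of $\alpha$, and $P(\rho>u)=e^{-u^2/2}$. Given $\rho>u$, the events that the first and the second coordinate exceed $u$ are two arcs, one the rotation of the other through $\theta$. Hence

$$P(Z(0)\le u<Z(\delta))\le\frac{\theta}{2\pi}e^{-u^2/2}.$$

Splitting according to the first grid point at which $|Z|>u$, and using symmetry and stationarity,

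$$P\Big(\max_{0\le j\le N}|Z(j\delta)|>u\Big)\le P(|Z(0)|>u)+\frac{N\theta}{\pi}e^{-u^2/2}.$$

Let $N\to\infty$ through powers of 2. The maximum increases to $M_h$ and $N\theta\to h\sqrt{2C}$, which proves (13). Since $P(|Z(0)|>u)=o(e^{-u^2/2})$, this is also the upper half of (14).

*The derivative at zero.* The $\psi_k$ are orthonormal in $L^2[0,1]$, with $\psi_k'=2\pi k\psi_{-k}$, and $\sum_k k^2a_k^2<\infty$. Thus the series (9), differentiated term by term, converges in $L^2[0,1]$ with probability one. So almost every path of $Z$ is absolutely continuous, and hence differentiable almost everywhere. Regard $Z$ as a periodic process on the line. By stationarity, the probability of differentiability at $t$ does not depend on $t$, and by Fubini's theorem it equals one. In particular $Z'(0)$ exists almost surely. It is a limit of centered normal variables with variances $2(1-G(t))/t^2\to2C$, so it is $N(0,2C)$.

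*Lower bound.* By monotonicity in $h$ we may assume $h<1$. Take $N=\lceil u^2\rceil$, so that $u\delta\to0$ as $u\to\infty$. The events

$$A_i=\{|Z(i\delta)|>u,\ |Z(j\delta)|\le u\text{ for }i<j\le N\},\qquad 0\le i<N,$$

are disjoint, and $P(A_i)\ge P(A_0)$ by stationarity.

The process $Y(t)=Z(t)-G(t)Z(0)$ is independent of $Z(0)$, with $Y(0)=0$ and $Y'(0)=Z'(0)$. Let $\phi$ be the standard normal density. Using symmetry and conditioning on $Z(0)=u+\delta y$, we get

$$P(M_h>u)\ge NP(A_0)=2h\int_0^\infty\phi(u+\delta y)\,P(D_{u,y})\,dy, \tag{15}$$

where

$$D_{u,y}=\{|(u+\delta y)G(j\delta)+Y(j\delta)|\le u\text{ for }1\le j\le N\}.$$

Fix $y>0$ and a path with $Y'(0)<-y$. Choose $\eta\in(0,h)$ such that $Y(t)\le-yt$ and $G(t)\ge0$ on $[0,\eta]$. For $\delta\le t\le\eta$,

$$-\|Y\|\le(u+\delta y)G(t)+Y(t)\le u+\delta y-yt\le u.$$

For $\eta\le t\le h$,

$$|(u+\delta y)G(t)+Y(t)|\le(u+\delta y)\max_{[\eta,h]}|G|+\|Y\|,$$

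which is less than $u$ for large $u$, because the maximum is less than one. So this path belongs to $D_{u,y}$ for all large $u$. Since also $\phi(u+\delta y)/\phi(u)\to1$, Fatou's lemma applied to (15) gives

$$\liminf_{u\to\infty}\frac{P(M_h>u)}{\phi(u)}\ge2h\int_0^\infty P(Z'(0)<-y)\,dy=\frac{2h\sqrt{2C}}{\sqrt{2\pi}}.$$

This is the lower half of (14). ■

In LW's Proposition 2.3.2 the limit appears as $h\sqrt{2C/\pi}$. The bound (13) shows that this is too large; the factor $\pi$ belongs outside the root. Their comparison of the two kernels is unaffected, since the ratio of the linear to the cubic tail probability still tends to $\sqrt{3/2}$. Proposition 2.3.1 also includes the whole interval, $h=1$, which their statement leaves out.

## 3 Discussion

LW's argument can be shortened by replacing Berman's theorem with Kolmogorov's moment criterion for tightness (Billingsley (1968), Section 12). That route still needs convergence of the covariances, an increment estimate uniform in $n$, the chaining argument behind the criterion, Prokhorov's theorem, and a separate evaluation of the covariance integrals. In Section 2.2 these steps are replaced by the comparison of (9) with (10). The series constructs the continuous limit process, identifies its covariance, and gives the error bound (11). No Lipschitz condition on the kernel is used.

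The proof does rely on the structure of LW's model. Equal spacing and periodicity give (5) and the common normalization $c_n$, and normality makes the errors invariant under an orthogonal transformation. We make no claim about irregular designs, other error distributions, or the later steps of a forward selection procedure.
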